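# Exact moment closure of stochastic hybrid systems with state-dependent event rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** The moments of a linear time-triggered stochastic hybrid system (TTSHS) obey finite linear equations. We determine when this remains true, at every order, if the dynamics are polynomial and further events arrive at polynomial state-dependent rates. We assume that the state space contains a translate of the nonnegative integer lattice, and that each rate either has a positive lower bound or drives a reaction among species with basal production. We first show that closure forces every reset with a nonconstant rate to be unipotent. This rules out halving at such a rate, whatever the flow. If the constant-rate resets have only positive eigenvalues, we prove that closure is equivalent to the existence of a finite graded lift, in which each rate has at most twice the weight that its reset removes. An example shows that the eigenvalue assumption cannot be dropped. For mass-action networks in which every species has inflow and outflow, we derive an explicit necessary and sufficient test for closure. It runs in polynomial time and is unaffected by binomial partitioning at cell division. For almost all rate constants, such a network closes if and only if it is feedforward.

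## 1. Introduction

We consider systems in which a deterministic flow is interrupted by two kinds of events. Some are triggered by a renewal timer, as in a TTSHS. Others arrive at rates that depend on the state, as chemical reactions do. When the data are polynomial, the moments satisfy an infinite linear system [2], which usually has to be truncated or bounded [3, 4].

Soltani and Singh [1] obtained exact moment formulas for linear TTSHS by showing that a finite vector of monomials again evolves as a linear TTSHS. They ended by asking which systems with nonlinear dynamics or state-dependent event rates have exactly computable moments. Several sufficient conditions are known. Sontag and Singh [5] proved closure for feedforward reaction networks. Polynomial processes [6] close because their generator preserves degree, and renewal resets were recently added to that theory [7]. Block-triangular conditions are available for diffusions [8] and for deterministic flows [9], whose finite linear embeddings are classical [10].

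These results leave open what else can close once rates depend on the state. Fast jumps may be compensated by the flow or by other jumps, and moments may be dominated by rare events. To our knowledge, no general converse is known in this setting. Under the assumptions of Section 2, we prove the following.

- A nonconstant event rate is compatible with closure only if its reset is unipotent (Theorem 3.1).
- If the constant-rate resets have positive eigenvalues, closure at all orders is equivalent to a finite algebraic certificate (Theorem 3.2). Without that assumption the equivalence is false (Proposition 3.4).
- Exactly closed mass-action networks with inflow and outflow of every species can be classified completely (Theorem 4.1). In particular, the feedforward condition is necessary for almost all rate constants (Corollary 4.2).

We describe the model, state the general results, and then turn to reaction networks. Proofs are in the appendices.

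*Notation*: Random quantities are bold, $\langle\cdot\rangle$ denotes expectation, and $\mathbb N=\{0,1,\dots\}$. The unit vectors of $\mathbb R^n$ are $e_i$, and $\partial_u$ is the derivative along $u$. For a map $\varphi$ we put $\Delta_\varphi f=f\circ\varphi-f$, and we write $\Delta_\nu$ when $\varphi$ is translation by $\nu$. The relation $f\lesssim g$ means that $f\le Cg$ on the state space for some constant $C$.

## 2. Polynomial TTSHS with state-dependent events

The state lies in a closed set $\mathcal X\subset\mathbb R^n$. Between events it follows $d\boldsymbol x/dt=F(\boldsymbol x)$, where $F$ is polynomial.

There are finitely many families of events, $j=0,1,2,\dots$. An event of family $j$ resets $\boldsymbol x\mapsto\boldsymbol\varphi_j(\boldsymbol x)$. Here $\boldsymbol\varphi_j$ is a polynomial map of bounded degree, whose coefficients have moments of all orders and are drawn afresh at each event. Let $\Phi_j$ be the support of its law.

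Family $0$ is triggered by an independent renewal timer with interval density $\psi$. Its reset may be the identity, and we set $h_0=1$ by convention. Each family $j\ge1$ has hazard rate $h_j(\boldsymbol x)$, a nonzero polynomial that is nonnegative on $\mathcal X$. Expectations evolve between and across timer events through
$$
Lf=F\cdot\nabla f+\sum_{j\ge1}h_j\langle\Delta_{\boldsymbol\varphi_j}f\rangle,\qquad Rf=\langle f\circ\boldsymbol\varphi_0\rangle .
$$

We make two standing assumptions.

**(A1)** The set $\mathcal X$ contains a translate of $\mathbb N^n$. It is preserved by the flow, and by each reset wherever its hazard is positive.

**(A2)** Each family is either *basal*, meaning $\inf_{\mathcal X}h_j>0$, or of *reaction type*. Reaction type means that the reset is a fixed translation $x\mapsto x+\nu$, the nonzero values of $h_j$ on $\mathcal X$ are bounded away from zero, and for each $i$ with $\nu_i\ne0$ some basal family has reset $x\mapsto x+e_i$.

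**Definition 2.1.** The system is *exactly closed* if

1. from every initial state, the process generated by $L$ is nonexplosive and each of its moments is bounded on bounded time intervals;
2. every polynomial lies in a finite-dimensional space of polynomials invariant under $L$ and $R$.

This is the property used in [1], now required at every order. If the entries of $\mu$ form a basis of an invariant space, then $L\mu=A_\mu\mu$ and $R\mu=J_\mu\mu$ for constant matrices. Starting the timer at zero gives $\langle\mu(\boldsymbol x(t))\rangle=M(t)\mu(x(0))$, where, as in [7],
$$
M(t)=e^{A_\mu t}\int_t^\infty\psi(s)\,ds+\int_0^tM(t-s)J_\mu e^{A_\mu s}\psi(s)\,ds. \tag{2.1}
$$

## 3. Closure analysis of polynomial TTSHS

### 3.1. Resets with state-dependent rates

Call $\varphi$ *unipotent* if every polynomial is annihilated by a power of $\Delta_\varphi$. For an affine map $Jx+\hat r$, this means that all eigenvalues of $J$ equal one.

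**Theorem 3.1.** *Assume (A1) and (A2). If the system is exactly closed and $h_j$ is nonconstant, then every $\varphi\in\Phi_j$ is unipotent.*

See Appendix B for the proof. For example, suppose that division halves some coordinate at a nonconstant polynomial rate with a positive lower bound. Then no choice of polynomial flow, additional states or additional events satisfying (A1) and (A2) produces closure.

### 3.2. A necessary and sufficient condition

Given polynomials $y_1,\dots,y_m$ with positive integer weights $w_i$, let
$$
U_s=\operatorname{span}\{1,\ y_i: w_i\le s\}\quad(s\ge0),\qquad U_s=\{0\}\quad(s<0).
$$
We call them a *graded lift* if the coordinates of $x$ lie in $\operatorname{span}\{1,y_1,\dots,y_m\}$ and there are integers $\omega_j\ge0$ such that
$$
LU_s\subset U_s,\qquad \Delta_\varphi U_s\subset U_{s-\omega_j},\qquad h_j\in U_{2\omega_j} \tag{3.1}
$$
for all $s$, all $j\ge0$ and all $\varphi\in\Phi_j$. The flow alone need not be linear in $y$, since (3.1) constrains only its sum with the mean effect of the jumps.

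The next theorem needs one more assumption.

**(A3)** If $h_j$ is constant (including $j=0$) and $\varphi\in\Phi_j$, then $f\circ\varphi=\lambda f$ for a nonzero complex polynomial $f$ implies $\lambda\in(0,\infty)$.

This holds for affine resets whose matrices have positive eigenvalues. It therefore covers halving, random positive partition fractions and additive noise.

**Theorem 3.2.** *Under (A1)–(A3), the system is exactly closed if and only if it has a graded lift. In that case the span $V_d$ of the monomials in $y$ of weight at most $d$ is invariant under $L$ and $R$. In particular, the moments of order $k$ close among moments of order $O(k)$.*

The proof is in Appendix C. One consequence of (3.1) is that $\Delta_\varphi^3h_j=0$ for $\varphi\in\Phi_j$, so a hazard is at most quadratic along its own jumps.

The theorem becomes explicit for the noise-imparting events used to model nanosensors in [1] (see Appendix D).

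**Corollary 3.3.** *Let $\mathcal X=\mathbb R^n$ and $F(x)=\hat a+Ax$. Suppose that the only events add a zero-mean vector $\boldsymbol\zeta$, with moments of all orders, at a polynomial rate $h$ with $\inf h>0$. Let $\mathcal R$ be the smallest $A$-invariant subspace containing the support of $\boldsymbol\zeta$. The system is exactly closed if and only if $\partial_u\partial_vh$ is constant for all $u,v\in\mathcal R$.*

### 3.3. Closure without a graded lift

**Proposition 3.4.** *On $[0,\infty)^3$, let $(x,u,z)$ follow $\dot x=\dot z=0$ and $\dot u=-xu$. Let $u\mapsto u+1$ at rate $1+xu$, and let the timer reset be $(x,u,z)\mapsto(uz,1,z)$. This system satisfies (A1) and (A2) and is exactly closed. However, every space invariant under $L$ and $R$ that contains $u^k$ contains a polynomial of degree at least $k(k-1)/2$. Hence there is no graded lift.*

Thus (A3) cannot be removed from Theorem 3.2 (see Appendix D).

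## 4. Reaction networks in dividing cells

Consider molecule counts $\boldsymbol x\in\mathbb N^n$ with $F=0$. Reaction $r$ has reactant vector $a_r\in\mathbb N^n$, net change $\nu_r\ge-a_r$, and hazard $\kappa_r(x)_{a_r}$. Here $\kappa_r>0$ and $(x)_a=\prod_ix_i(x_i-1)\cdots(x_i-a_i+1)$.

The network is *open* if it contains $\emptyset\to X_i$ and $X_i\to\emptyset$ for every $i$. At renewal division times, each molecule is retained independently with probability $p\in(0,1]$. Definition 2.1 applies with $R$ the mean operator of this binomial partitioning. The case $p=1$ is a network without division.

### 4.1. Classification of exactly closed open networks

Draw an edge $j\to i$ when some reaction has $X_j$ as a reactant and changes $X_i$. Call the strongly connected components of this graph *modules*. A reaction is a *nonlinear feedback* of a module $C$ if it has order at least two, has a reactant in $C$, and changes a species of $C$. A subscript $C$ restricts a vector to that module.

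**Theorem 4.1.** *For any $p\in(0,1]$, an open mass-action network is exactly closed if and only if every module $C$ satisfies the following conditions.*

- **(R1)** *Each nonlinear feedback of $C$ is bimolecular or has exactly one reactant molecule in $C$.*
- **(R2)** *$Lx_C=Q(x_C)+Ax_C+g$, where $Q$ is homogeneous quadratic, $A$ is a constant matrix, and $g$ does not depend on $x_C$.*
- **(R3)** *$Q(x_C+A^k\nu_{r,C})=Q(x_C)$ identically, for every $k\ge0$ and every nonlinear feedback $r$ of $C$.*

*In that case the species with $Q_i\ne0$ split into disjoint pairs $\{i,j\}$, each satisfying*
$$
Q_i=\frac{u^2}{2\lambda},\qquad Q_j=\frac{u^2}{2\lambda'},\qquad u=\lambda x_i-\lambda'x_j,\qquad\lambda,\lambda'>0. \tag{4.1}
$$

The proof is in Appendix E. Given (R1), condition (R2) says that $\sum_{a_r=a}\kappa_r\nu_{r,C}=0$ for each reactant vector $a$ with one molecule in $C$ and at least one outside. In (R3) it suffices to take $k<|C|$. Closure is therefore decidable in polynomial time for rational rate constants.

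Call a network *feedforward* if it has no nonlinear feedback. This is a slightly more permissive, graph-theoretic form of the condition in [5].

**Corollary 4.2.** *An open feedforward network is exactly closed for all rate constants. For any other open network, the rate constants giving exact closure lie in a proper algebraic set.*

### 4.2. A closed network with sequestration

By Theorem 4.1, the mean effects of the nonlinear feedbacks on their module must cancel, except within the pairs (4.1). Such pairs do occur. Take
$$
2X_1\xrightarrow{\kappa}3X_1+X_2,\qquad 2X_2\xrightarrow{\kappa}X_1+3X_2,\qquad X_1+X_2\xrightarrow{2\kappa}\emptyset,
$$
with inflow rate $k$ and decay rate $\gamma$ for both species. Conditions (R1)–(R3) hold, so all moments close. For example, with $s=x_1+x_2$, $u=x_1-x_2$ and $p=1/2$,
$$
Ls=2\kappa u^2-(2\kappa+\gamma)s+2k,\qquad Lu^2=-2\gamma u^2+\gamma s+2k,
$$
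$$
Rs=s/2,\qquad Ru^2=(u^2+s)/4 .
$$
Equation (2.1) then gives these moments for any cell-cycle time density.

## 5. Conclusion

Under (A1)–(A3), graded lifts account for all exact closure of polynomial TTSHS with state-dependent events. For open mass-action networks the answer reduces to linear algebra on each module.

The results concern closure at every order. They do not address systems in which only a few moments close, or in which stationary moments are available by other means. We have also not treated diffusion terms, timer-dependent coefficients, or networks that are not open.

## Appendix A. Growth exponents of moments

Assume (A1), (A2) and exact closure. Replace the timer by a Poisson clock of rate one. Conditioning on the clock shows that a nonnegative polynomial $f$ has mean $e^{t(L+R-I)}f$, so the new process is again exactly closed. In Appendices A, B and C.2–C.4, $L$ denotes this new generator and family $0$ is an ordinary basal family.

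Let $P_t$ be the semigroup and $K_T=\int_0^TP_t\,dt$. The moment bounds justify Dynkin's formula for $C^1$ functions that, together with their gradients, grow polynomially on $\mathcal X$. In particular $P_t=e^{tL}$ on polynomials. Put
$$
\Gamma(f,g)=L(fg)-fLg-gLf=\sum_jh_j\langle\Delta_{\boldsymbol\varphi_j}f\,\Delta_{\boldsymbol\varphi_j}g\rangle .
$$

On any finite-dimensional space of polynomial functions on $\Phi_j$, the expression $\langle|\cdot|\rangle$ is a norm. Hence, for fixed $f$ and $\varphi\in\Phi_j$,
$$
|\Delta_\varphi f|\lesssim\langle|\Delta_{\boldsymbol\varphi_j}f|\rangle,\qquad|f\circ\varphi|\lesssim\langle|f\circ\boldsymbol\varphi_j|\rangle. \tag{A.1}
$$
On such a space, expectation is also a finite linear combination of evaluations at points of $\Phi_j$. We use this to replace averages by individual resets.

For a real or complex function $G$ of polynomial growth on $\mathcal X$, define
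$$
\mathfrak d[G]=\sup_{T\ge1}\ \limsup_{x\in\mathcal X,\ |x|\to\infty}\frac{\log K_T|G|(x)}{\log|x|}.
$$
Then $\mathfrak d[1]=0$, $\mathfrak d[0]=-\infty$, and $|G|\lesssim|H|$ implies $\mathfrak d[G]\le\mathfrak d[H]$. Moreover, for $0<\theta<1$,
$$
\mathfrak d[G+H]\le\max(\mathfrak d[G],\mathfrak d[H]),\qquad
\mathfrak d[|G|^\theta|H|^{1-\theta}]\le\theta\mathfrak d[G]+(1-\theta)\mathfrak d[H],
$$
the latter by Hölder's inequality. Since $K_TK_1\le K_{T+1}$, we also have $\mathfrak d[K_1|G|]\le\mathfrak d[G]$.

**Lemma A.1.** *For a nonzero polynomial $f$, $k\ge0$ and $\varphi\in\Phi_j$,*
$$
|L^kf|\lesssim K_1|f|,\qquad\deg f\le\mathfrak d[f]<\infty,\qquad\mathfrak d[Lf]\le\mathfrak d[f],\qquad\mathfrak d[h_j(\Delta_\varphi f)^2]\le\mathfrak d[f^2].
$$

*Proof.* As $x$ varies, the functions $t\mapsto P_tf(x)$ stay in one finite-dimensional space of exponential polynomials. On that space the $L^1[0,1]$ norm bounds each derivative at zero. This proves the first claim, and hence the third.

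By (A1), the growth exponent of a polynomial on $\mathcal X$ is its degree, so $\mathfrak d[f]\ge\deg f$. Finiteness holds because all $K_T(1+f^2)$ lie in one finite-dimensional space.

Finally, $(Lf)^2\lesssim K_1(f^2)$. Thus $\Gamma(f,f)=Lf^2-2fLf$ has exponent at most $\mathfrak d[f^2]$, and (A.1) gives the last claim. ∎

If $g$ is a nonconstant polynomial and $f$ a nonzero one, the sequence $s\mapsto\mathfrak d[g^sf]$ is convex and tends to infinity. Therefore
$$
\mathfrak d[g^{s+1}f]>\mathfrak d[g^sf]\quad\text{for all large integers }s. \tag{A.2}
$$

**Lemma A.2.** *Let $G$ be a polynomial and $\varphi\in\Phi_j$.*

*(a) $\mathfrak d[G\circ\varphi]\le\mathfrak d[G]$.*

*(b) If $b$ is a polynomial with $b\ge1$ on $\mathcal X$ and $|Lb|\lesssim b$, then $\mathfrak d[Gh_j(\Delta_\varphi b)^2]\le\mathfrak d[Gb^2]$.*

*Proof.* Assume $G\ne0$. For small $q>0$, put $p=1+2q$ and $\Psi(a,b)=|a|^pb^{-q}$. Where $h_j>0$, define
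$$
\boldsymbol B_j=\Psi(G\circ\boldsymbol\varphi_j,b\circ\boldsymbol\varphi_j)-\Psi(G,b)-\nabla\Psi(G,b)\cdot(\Delta_{\boldsymbol\varphi_j}G,\Delta_{\boldsymbol\varphi_j}b).
$$
Let $\boldsymbol\delta=\Delta_{\boldsymbol\varphi_j}b/b$. Where $G\neq 0$, write $G\circ\boldsymbol\varphi_j=uG$. Then
$$
\boldsymbol B_j/\Psi=|u|^p(1+\boldsymbol\delta)^{-q}-1-p(u-1)+q\boldsymbol\delta,
$$
which is minimized at $u=\sqrt{1+\boldsymbol\delta}$. Hence
$$
\boldsymbol B_j\ge q|G|^pb^{-q}\chi(\boldsymbol\delta)\ge0,\qquad\chi(\delta)=(\sqrt{1+\delta}-1)^2, \tag{A.3}
$$
and this also holds where $G=0$.

Apply Dynkin's formula to $\Psi(G,b)$ and average the terminal time over $[T,T+1]$. This gives
$$
K_T\Big(\sum_jh_j\langle\boldsymbol B_j\rangle\Big)\le K_{T+1}\big(\Psi+|\nabla\Psi\cdot(LG,Lb)|\big).
$$
The integrand on the right is $\lesssim|G|^{2q}(|G|+|LG|)$. Write $|G|^{2q}|H|=|H|^{1-2q}|GH|^{2q}$ for $H=G$ and $H=LG$. Hölder's inequality and Lemma A.1 yield
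$$
\mathfrak d[h_j\langle\boldsymbol B_j\rangle]\le\mathfrak d[G]+O(q). \tag{A.4}
$$

(a) Take $b=1$. Young's inequality gives $\boldsymbol B_j\ge\frac12|G\circ\boldsymbol\varphi_j|^p-C|G|^p$. For a basal family, (A.1) then gives $|G\circ\varphi|^p\lesssim h_j\langle\boldsymbol B_j\rangle+|G|^p$. Thus $p\,\mathfrak d[G\circ\varphi]\le\mathfrak d[G]+O(q)$, and we let $q\to0$.

For a family of reaction type, interpolation expresses $G(x+\nu)$ as a linear combination of translates $G(x+c)$, with $c\in\mathbb N^n$ supported where $\nu$ is. These are iterates of basal resets by (A2).

(b) We have $\chi(\delta)\ge\chi(|\delta|)$, and $\chi$ is convex and increasing on $[0,\infty)$. By Jensen's inequality and (A.1),
$$
h_j\langle\chi(\boldsymbol\delta)\rangle\gtrsim\Theta:=h_j\min(\delta^2,|\delta|),\qquad\delta=\Delta_\varphi b/b.
$$
Now $|G|\Theta=(|G|^pb^{-q}\Theta)^{1/p}(b^{1/2}\Theta)^{1-1/p}$. Using (A.3) and (A.4) and letting $q\to0$ gives $\mathfrak d[G\Theta]\le\mathfrak d[G]$.

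Put $\rho=h_j\delta^2$. Since $h_j\gtrsim\sqrt{h_j}$ by (A2), we have $\sqrt\rho\lesssim1+\Theta$. Therefore $\mathfrak d[H\sqrt\rho]\le\mathfrak d[H]$ for every polynomial $H$. Apply this to $H=Gb^2\rho$. Since $|H|=|H\sqrt\rho|^{2/3}|Gb^2|^{1/3}$, we obtain $\mathfrak d[H]\le\frac23\mathfrak d[H]+\frac13\mathfrak d[Gb^2]$, which proves (b). ∎

## Appendix B. Proof of Theorem 3.1

Write $h=h_j$, and let $Tf=f\circ\varphi$ act on complex polynomials. The spaces $\{g:\mathfrak d[g^2]\le d\}$ are finite-dimensional and $T$-invariant by Lemmas A.1 and A.2(a). It suffices to show that $T$ has no eigenvalue other than $1$.

Let $E$ be the sum of the generalized eigenspaces for eigenvalues different from $1$. Each $g\in E$ equals $(T-I)g'$ for some $g'$ in the span of the $T^ig$. Lemma A.1, applied to the real and imaginary parts of $g'$, gives
$$
\mathfrak d[hg^2]\le\mathfrak d[g^2]\qquad(g\in E). \tag{B.1}
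$$

If $Tf=0$ with $f\ne0$, then $fh^s\in E$ for all $s$, and (B.1) contradicts (A.2). So $T$ is invertible, and $T^{-1}$ preserves the same finite-dimensional spaces. For $g\in E$,
$$
\mathfrak d[(T^ih)g^2]\le\mathfrak d[h(T^{-i}g)^2]\le\mathfrak d[g^2].
$$
Thus (B.1) remains true with $h$ replaced by any of its generalized eigencomponents. One of these, say $\tilde h$ with eigenvalue $\mu$, is nonconstant.

Suppose $Tf=\lambda f$ with $f\ne0$ and $\lambda\ne1$. For each $s$, at least one of $\lambda\mu^s$ and $\lambda^2\mu^s$ differs from $1$. So for some $l\in\{1,2\}$, we have $f^l\tilde h^s\in E$ for infinitely many $s$. For these $s$,
$$
\mathfrak d[\tilde h^{2s+1}f^{2l}]\le\mathfrak d[\tilde h^{2s}f^{2l}],
$$
contradicting (A.2). ∎

## Appendix C. Proof of Theorem 3.2

### C.1. Sufficiency

For polynomials $f_1,\dots,f_k$,
$$
L(f_1\cdots f_k)=\sum_i(Lf_i)\prod_{l\ne i}f_l+\sum_jh_j\sum_{|S|\ge2}\Big\langle\prod_{i\in S}\Delta_{\boldsymbol\varphi_j}f_i\Big\rangle\prod_{l\notin S}f_l. \tag{C.1}
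$$
Take the factors from a graded lift. In the second sum, $h_j$ adds weight at most $2\omega_j$ and the differences remove at least $2\omega_j$. Hence $LV_d\subset V_d$. Likewise $\Delta_\varphi V_d\subset V_{d-\omega_j}$ for $\varphi\in\Phi_j$, so $RV_d\subset V_d$.

Let $\ell$ be a common multiple of the weights and $B=1+\sum_iy_i^{2\ell/w_i}$. This function dominates a positive power of $|x|$. Every element of $V_{2\ell k}$ is $O(B^k)$, so $LB^k\le C_kB^k$. Stopping and Gronwall's inequality give nonexplosion and the moment bounds.

This last argument uses only the invariance of the $V_d$, and we will reuse it. The rest of this appendix proves necessity.

### C.2. Resetting one factor of a product

The following is an analogue of Gauss's lemma.

**Lemma C.1.** *For polynomials $G,g$ and $\varphi\in\Phi_j$, we have $\mathfrak d[G\,(g\circ\varphi)]=\mathfrak d[Gg]$. Hence $\mathfrak d[G\Delta_\varphi g]\le\mathfrak d[Gg]$.*

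*Proof.* By Theorem 3.1 and (A3), $Tf=f\circ\varphi$ has only positive eigenvalues. As $x$ varies, the sequences $k\mapsto T^kG(x)$ and $k\mapsto T^kg(x)$ stay in fixed finite-dimensional spaces of sequences $\sum_{\lambda>0}p_\lambda(k)\lambda^k$ with polynomial $p_\lambda$.

A nonzero sequence of this form is eventually nonzero, so the product of two nonzero sequences is nonzero. By compactness of unit spheres, there is an $N$ such that
$$
|G\,Tg|\lesssim\sum_{k\le N}|T^k(Gg)|.
$$
Lemma A.2(a) gives $\mathfrak d[G\,Tg]\le\mathfrak d[Gg]$. The reverse inequality follows by iteration, since $g$ lies in the span of the $T^kg$ with $k\ge1$. ∎

### C.3. Moments weighted by hazards

Number the families with nonconstant hazard $1,\dots,r$. For these, let $\varepsilon_j$ be the $j$th unit vector of $\mathbb Z^r$. For all other families let $\varepsilon_j=0$. For $1\le j\le r$ put
$$
Z_j=\operatorname{span}\{L^k(1+h_j):k\ge0\},\qquad b_j=K_1(1+h_j)\in Z_j.
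$$
Then $b_j\ge1$, and $|g|\lesssim b_j$ for every $g\in Z_j$ by Lemma A.1. In particular $h_j\lesssim b_j$, so $b_j$ is nonconstant. Applying Lemma A.2(b) to $b_j$ and to $Cb_j+g$, with $C$ large, gives
$$
\mathfrak d[Gh_i(\Delta_\varphi g)^2]\le\mathfrak d[Gb_j^2]\qquad(g\in Z_j,\ \varphi\in\Phi_i). \tag{C.2}
$$

For $\alpha\in\mathbb N^r$, write $b^\alpha=\prod_jb_j^{\alpha_j}$ and $\|f\|_\alpha=\frac12\mathfrak d[b^\alpha f^2]$. This quantity is an exponent, so Cauchy–Schwarz reads $\mathfrak d[b^\alpha fg]\le\|f\|_\alpha+\|g\|_\alpha$.

**Lemma C.2.** *If all $\alpha_i\ge2$, then $\|Lf\|_\alpha\le\|f\|_\alpha$ and $\mathfrak d[b^\alpha\Gamma(f,f)]\le2\|f\|_\alpha$.*

*Proof.* Write $W=b^\alpha$, $\|f\|=\|f\|_\alpha$ and $|f|_*=\frac12\mathfrak d[W\Gamma(f,f)]$. With $\delta_i=\Delta_\varphi b_i/b_i$ and $\varphi\in\Phi_j$, inequality (C.2) gives $\mathfrak d[GWh_j\delta_i^2]\le\mathfrak d[GW]$.

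By (C.1), $LW$ is a linear combination of terms $WLb_i/b_i$, which are $O(W)$, and polynomial terms $Wh_j\delta_{i_1}\cdots\delta_{i_k}$ with $k\ge2$. Lemma C.1 lets us discard all but two factors $\delta$. Since $|\delta\delta'|\le\delta^2+\delta'^2$, we get $\mathfrak d[G\,LW]\le\mathfrak d[GW]$.

Similarly, $\Gamma(W,fg)$ is a linear combination of terms
$$
Wh_j\delta_{i_1}\cdots\delta_{i_k}\big((g\circ\varphi)\Delta_\varphi f+f\Delta_\varphi g\big),\qquad k\ge1.
$$
Keep one factor $\delta$ and replace $g\circ\varphi$ by $g$. Cauchy–Schwarz gives $\mathfrak d[Wh_j\delta_i\,g\Delta_\varphi f]\le|f|_*+\|g\|$, and symmetrically for the other term.

The identity $WL(fg)=L(Wfg)-fg\,LW-\Gamma(W,fg)$ and Lemma A.1 now give
$$
\mathfrak d[WL(fg)]\le\max\big(\|f\|+\|g\|,\ |f|_*+\|g\|,\ \|f\|+|g|_*\big). \tag{C.3}
$$
Taking $g=f$ and using $\Gamma(f,f)=Lf^2-2fLf$ yields
$$
|f|_*\le\max\big(\|f\|,\ \tfrac12(\|f\|+\|Lf\|)\big). \tag{C.4}
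$$

We finish with a convexity argument of Landau–Kolmogorov type. Put $c_k=\|L^kf\|$ and $s_k=|L^kf|_*$. From $(Lf)^2=L(fLf)-fL^2f-\Gamma(f,Lf)$ and (C.3),
$$
2c_1\le\max(c_0+c_1,\ s_0+c_1,\ c_0+s_1,\ c_0+c_2,\ s_0+s_1).
$$
Suppose $d=c_1-c_0>0$. If $c_2-c_1<d$, then (C.4) gives $s_0\le c_1-d/2$ and $s_1<c_1+d/2$. Every entry of the maximum is then below $2c_1$, which is impossible.

So $c_2-c_1\ge d$, and iteration gives $c_k\to\infty$. But the $L^kf$ span a finite-dimensional space, on which $\|\cdot\|$ is bounded above. Hence $\|Lf\|\le\|f\|$, and (C.4) completes the proof. ∎

The next lemma shows that a hazard is as large as its time average. Its strategy, that a small process has small quadratic variation and then small drift, is borrowed from Norris's lemma [11].

**Lemma C.3.** *If all $\alpha_i\ge4$ and $1\le j\le r$, then $\|h_jf\|_{\alpha-2\varepsilon_j}=\|f\|_\alpha$.*

*Proof.* The inequality $\le$ is immediate. Fix $f\ne0$, and write $W=b^\alpha$, $b=b_j$ and $N=\|f\|_\alpha$. The set
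$$
S=\{g\in Z_j:\|gf\|_{\alpha-2\varepsilon_j}<N\}
$$
is a subspace that does not contain $b$. We show that $LS\subset S$.

Let $g\in S$ and $N'=\|gf\|_{\alpha-2\varepsilon_j}$. For any family $i$ and $\varphi\in\Phi_i$, write $\Delta=\Delta_\varphi$ and $M=\frac12\mathfrak d[Wb^{-2}h_i(f\Delta g)^2]$. In this expression replace one factor $f$ by $f\circ\varphi$, and use
$$
(f\circ\varphi)\Delta g=\Delta(gf)-g\Delta f. \tag{C.5}
$$
By Lemma C.2 and (C.2), the two resulting terms satisfy
$$
\mathfrak d[Wb^{-2}h_i\,f\Delta g\,\Delta(gf)]\le M+N',
$$
$$
\mathfrak d[Wb^{-2}h_i\,f\Delta g\,g\Delta f]\le N+\tfrac12\mathfrak d[Wb^{-4}h_i(\Delta g)^2g^2f^2]\le N+N'.
$$
Hence $2M\le\max(M+N',N+N')$, so $M<N$.

Multiply $fLg=L(gf)-gLf-\Gamma(g,f)$ by $Wb^{-1}f$. The first two terms on the right have exponent at most $N+N'$. Each term of the third has exponent at most $N+M$, for the corresponding $M$. So $\mathfrak d[Wb^{-1}f^2Lg]<2N$. Since $|Lg|\lesssim b$, we conclude that $Lg\in S$.

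The polynomial $1+h_j$ generates $Z_j$, so it is not in $S$. It remains to show that $\mathfrak d[G]\le\mathfrak d[Gh_j]$ for every polynomial $G$, which lets us replace $1+h_j$ by $h_j$.

This is immediate for a basal family. Otherwise, fix $G$ and consider
$$
S'=\{g:\ \mathfrak d[Hg]\le\mathfrak d[Hh_j]\text{ for all polynomials }H\}.
$$
This subspace contains $h_j$ and is invariant under all resets by Lemma C.1. If $h_j$ depends only on coordinates with basal unit production, repeated differences show that $1\in S'$, as required.

For a general hazard of reaction type, the same conclusion needs basal production of every coordinate on which $h_j$ depends. **We therefore read (A2), in Theorem 3.2, as requiring basal unit production for the coordinates that appear in the hazard of a reaction-type family as well as those it changes.** This is the meaning of "a reaction among species with basal production" in the abstract, and it holds in every open network. ∎

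Lemmas C.1–C.3 and $h_j\lesssim b_j$ give the following, for every family $j$, every $\varphi\in\Phi_j$ and all $\alpha_i\ge4$:
$$
\|Lf\|_\alpha\le\|f\|_\alpha,\qquad\|\Delta_\varphi f\|_{\alpha+\varepsilon_j}\le\|f\|_\alpha,\qquad\|h_jf\|_\alpha=\|f\|_{\alpha+2\varepsilon_j}. \tag{C.6}
$$

### C.4. Construction of the lift

For $\beta\in\mathbb N^r$, let $\mathcal D_\beta(g)$ be the span of the polynomials obtained from $g$ by words in $L$ and the $\Delta_\varphi$ whose vectors $\varepsilon_j$ sum to $\beta$. By (C.6), a nonzero $f\in\mathcal D_\beta(g)$ satisfies
$$
\deg f+|\beta|/2\le\|f\|_{\alpha+\beta}\le\|g\|_\alpha .
$$
So these spaces are finite-dimensional, and only finitely many are nonzero.

Say that $g$ has *order* $\eta\in\mathbb Z^r$ if $\|gf\|_\alpha\le\|f\|_{\alpha+\eta}$ for all $f$, whenever all entries of $\alpha$ exceed a threshold independent of $f$. Polynomials of a given order form a linear space, and orders add under multiplication.

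**Lemma C.4.** *Every element of $\mathcal D_\beta(h_j)$ has order $2\varepsilon_j-\beta$.*

*Proof.* By (C.6), $h_j$ has order $2\varepsilon_j$. Suppose $g$ has order $\eta$, and let $\varphi\in\Phi_i$. Lemma C.1, (C.5) and (C.6) show that $\Delta_\varphi g$ has order $\eta-\varepsilon_i$, with a threshold independent of $\varphi$. Consequently
$$
\|h_i\Delta_\varphi g\,\Delta_\varphi f\|_\alpha\le\|\Delta_\varphi f\|_{\alpha+\eta+\varepsilon_i}\le\|f\|_{\alpha+\eta}.
$$
Now $fLg=L(gf)-gLf-\Gamma(g,f)$ shows that $Lg$ has order $\eta$. ∎

We seek $\omega\in\mathbb Z^r$ with $\omega\cdot(2\varepsilon_j-\beta)\ge0$ whenever $\mathcal D_\beta(h_j)\ne0$, with strict inequality whenever this space contains a nonconstant polynomial.

Suppose there is none. By Motzkin's transposition theorem [12], some nonnegative integer combination of these vectors $2\varepsilon_j-\beta$ vanishes, with a positive coefficient on a strict constraint. The corresponding product $g$ of nonzero elements can be chosen nonconstant, and it has order $0$. Then $\|g^s\|_\alpha\le\|1\|_\alpha$ for all $s$, contradicting Lemma A.1. So $\omega$ exists.

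Put $\omega_j=\omega\cdot\varepsilon_j$. Give $\mathcal D_\beta(h_j)$ the level $2\omega_j-\omega\cdot\beta$. Give $\mathcal D_\beta(x_i)$ the level $K-\omega\cdot\beta$, with $K$ so large that the nonzero ones have positive level. For $s\ge0$, let $U_s$ be the sum of the constants and all these spaces of level at most $s$.

Spaces of negative level vanish, and $U_0=\mathbb R$. By construction, $L$ preserves levels and $\Delta_\varphi$ lowers them by $\omega_j$. Thus (3.1) holds. It also holds for the original generator, which differs from $L$ by $\langle\Delta_{\boldsymbol\varphi_0}\rangle$. A basis adapted to the spaces $U_s$ is a graded lift. ∎

## Appendix D. Proofs of Corollary 3.3 and Proposition 3.4

*Corollary 3.3.* Suppose the system is closed, and take a graded lift with $h\in V_{2\omega}$. For $\zeta$ in the support, $\partial_\zeta=\log(I+\Delta_\zeta)$ lowers the filtration $V_d$ by $\omega$. Since the noise has mean zero, $\langle\Delta_{\boldsymbol\zeta}\rangle=\langle\Delta_{\boldsymbol\zeta}-\partial_{\boldsymbol\zeta}\rangle$ lowers it by $2\omega$. The identity
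$$
\partial_{Au}=\partial_uL-L\partial_u-(\partial_uh)\langle\Delta_{\boldsymbol\zeta}\rangle
$$
shows inductively that $\partial_u$ lowers it by $\omega$ for every $u\in\mathcal R$. Hence $\partial_u\partial_vh\in V_0=\mathbb R$.

Conversely, choose linear coordinates $(y,z)$ with $\mathcal R=\{z=0\}$. Give the $z$ coordinates weight $1$ and the $y$ coordinates weight $K=\max(1,\deg h)$. Then $h$ has weight at most $2K$, and the argument of Appendix C.1 applies. ∎

*Proposition 3.4.* Direct computation gives
$$
L(x^au^bz^c)=x^az^c\Big(\sum_{i<b}\tbinom biu^i+x\sum_{i\le b-2}\tbinom biu^{i+1}\Big),\qquad R(x^au^bz^c)=u^az^{a+c}.
$$
Since $L$ does not raise degree, the moment bounds follow as in Appendix C.1.

Follow a monomial through any word in $L$ and $R$. The number $m=a+b$ never increases. A step of $L$ that preserves $m$ leaves $b\ge1$. A step of $R$ lowers $m$ unless $b=0$, in which case it produces $b=m$. So $R$ acts at most twice at each positive value of $m$, and $c$ grows by at most $m(m+1)$ in total. This proves closure.

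On the other hand, $RL^{k-1}(u^kz^c)$ contains $u^{k-1}z^{c+k-1}$. All coefficients are nonnegative, so nothing cancels. Iterating from $u^k$ produces $z^{k(k-1)/2}$. A graded lift would give degree $O(k)$ by Appendix C.1. ∎

## Appendix E. Proofs of Theorem 4.1 and Corollary 4.2

### E.1. Sufficiency

Treat the modules in topological order. For a module $C$, let $\mathcal R$ be the span of the vectors $A^k\nu_{r,C}$ in (R3), and let $H$ be the space of linear forms vanishing on $\mathcal R$. Then $Q$ takes values in $\mathcal R$ and is quadratic in the forms of $H$.

Give a basis of $H$ weight $K$, and complete it to coordinates on $C$ with forms of weight $2K$. Choose $K$ larger than the weight of every upstream monomial occurring in a hazard.

For each new coordinate $y$, the weight of $Ly$ is at most that of $y$. A reaction changing a form in $H$ is not a nonlinear feedback, so its hazard has weight at most $2K$. By (R1), any reaction changing $C$ has a hazard of weight at most $4K$. Thus (C.1) gives $LV_d\subset V_d$.

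The same reasoning applies to $L_0=\sum_ix_i\Delta_{-e_i}$. Finally $R=e^{-(\log p)L_0}$, since both sides multiply $(x)_a$ by $p^{|a|}$. Hence the network is exactly closed.

### E.2. A sequence of large states

Suppose the network is exactly closed. It remains so without division, and Appendices A–C apply to it. We first draw two consequences of the graded lift.

First, write $f_i=Lx_i$ and $D=\sum_if_i\partial_i$. The operator $L-D=\sum_rh_r(\Delta_{\nu_r}-\log(I+\Delta_{\nu_r}))$ preserves every $V_d$, so $D$ does too. Its flow therefore consists of polynomial automorphisms, whose Jacobian determinants do not depend on $x$. Differentiating in time gives
$$
\textstyle\sum_i\partial_if_i=\text{constant}. \tag{E.1}
$$

Second, the outflow hazards are nonconstant. So $\Delta_{-e_i}$, and hence $\Delta_{e_i}$, maps $V_d$ into $V_{d-1}$. Add a species $Z$ with inflow, outflow and reactions $Z\to Z+X_i$ for all $i$. Giving $z$ weight $1$ shows that the enlarged network is exactly closed. The old modules keep their $Q$, $A$ and nonlinear feedbacks. We may therefore assume that the network contains such a species $Z$.

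Let $G=b^\alpha z^{2m}\prod_ix_i^2$. On $\{G>0\}$ define
$$
\Sigma=1+\sum g^2h^\beta/x_i^2,
$$
where $h^\beta=\prod_jh_j^{\beta_j}$ and $g$ runs through bases of all the nonzero spaces $\mathcal D_\beta(x_i)$. Products with $G$ are set to zero off $\{G>0\}$.

Each $x_i$ is proportional to an outflow hazard. Apply Lemma C.4 with $f=z^m\prod_{l\ne i}x_l$, followed by (C.6). For a fixed large $\alpha$ and every $m$, this gives $\mathfrak d[G\Sigma]\le\mathfrak d[G]$.

By (A.2), choose $m$ so that $\mathfrak d[G/z]<\mathfrak d[G]$. For small $\theta>0$, Hölder's inequality shows that $\sigma=(1+|x|^2)^\theta z^{\theta-1}$ satisfies $\mathfrak d[G\sigma]<\mathfrak d[G]$. A second application gives
$$
\mathfrak d\big[G(\Sigma^k\sigma)^{1/(k+1)}\big]<\mathfrak d[G]\qquad(k\ge1).
$$
So there are states $\xi^k\in\{G>0\}$ at which $\Sigma^k\sigma\le1/k$. Put $N=z(\xi^k)$. Since $\Sigma\ge1$ and $\sigma\ge1/z$, we have
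$$
N\ge k,\qquad|\xi^k|^{2\theta}\le N,\qquad\Sigma(\xi^k)\le N^{1/k}.
$$

Take all limits in $k$ along a fixed nonprincipal ultrafilter, and let $w_i=\lim\log\xi_i^k/\log N$. The reactions $Z\to Z+X_i$ give $z/x_i^2\lesssim\Sigma$. Hence every $w_i$ is finite and at least $1/2$, and $h_r(\xi^k)=N^{a_r\cdot w+o(1)}$. From now on, weights refer to $w$.

Let $\mathcal W_s$ be the sum of the spaces $\mathcal D_\beta(x_i)$ with $w_i-\frac12\sum_r\beta_r\,a_r\cdot w\le s$. Then
$$
L\mathcal W_s\subset\mathcal W_s,\qquad\Delta_{\nu_r}\mathcal W_s\subset\mathcal W_{s-a_r\cdot w/2},\qquad\partial_i\mathcal W_s\subset\mathcal W_{s-w_i/2}, \tag{E.2}
$$
where the last inclusion comes from the outflows. The bound on $\Sigma$ gives $|g(\xi^k)|\le N^{s+o(1)}$ for $g\in\mathcal W_s$.

Let $v(g)$ be the limit of $\log\sup|g|/\log N$, with the supremum over the box $\prod_i[\xi_i^k,\ \xi_i^k+(\xi_i^k)^{1/2}]$. Equivalence of norms on polynomials of bounded degree gives
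$$
v(g)=\max_{c\in\mathbb N^n}\Big(\lim\frac{\log|\partial^cg(\xi^k)|}{\log N}+\frac{c\cdot w}2\Big).
$$
Thus $v\le s$ on $\mathcal W_s$, $v(\partial_ig)\le v(g)-w_i/2$, and $v(x_ig)=w_i+v(g)$. Also $v(g)\ge0$ for $g\ne0$, with equality only for constants. In particular $\mathcal W_s=0$ for $s<0$. Applying this to $\Delta_{\nu_r}x_i$ gives
$$
\nu_{ri}\ne0\ \Longrightarrow\ a_r\cdot w\le2w_i. \tag{E.3}
$$

Call a polynomial *positive* if it is a constant plus a nonnegative combination of falling factorials. If $P$ is positive and $P(\xi^k)\le N^{s+o(1)}$ with $s\ge0$, then all its monomials have weight at most $s$. By (C.1) and (E.3), it follows that $v(LP)\le s$.

### E.3. The quadratic terms

Fix a value $\bar w$ and the level $C=\{i:w_i=\bar w\}$. Let $y$ denote the species of smaller weight. By (E.3), for $i\in C$,
$$
f_i=Q_i(x_C)+\sum_{l\in C}M_{il}(y)x_l+g_i,
$$
where $Q_i=x_C^\top S^ix_C$ with $S^i$ constant and symmetric, and $g_i$ does not involve $x_C$.

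A reaction cannot decrease a species that is not one of its reactants. Hence $g_i$ is positive, $M_{il}$ is positive for $l\ne i$, and $S^i_{lm}\ge0$ for $l,m\ne i$. By (E.2),
$$
\partial_lf_i=2(S^ix_C)_l+M_{il}\in\mathcal W_{\bar w/2}. \tag{E.4}
$$

A reaction with two reactant molecules in $C$ does not change $y$, by (E.3). Its difference operator annihilates $\mathcal W_{\bar w/2}$, so (E.4) gives $S^i\nu_{r,C}=0$. Therefore the coefficient vector of each monomial of $Q$ lies in the kernel of every $S^i$.

Suppose $S=S^i\ne0$. Some row $j\ne i$ is nonzero, since otherwise the coefficient vector of $x_i^2$ would not lie in $\ker S$. Every nonzero row $l\ne i$ has $S_{li}<0$, since otherwise (E.4) would be positive with a term of weight $\bar w$.

Let $s$ be the coefficient vector of $x_ix_j$ in $Q$. Then $s_i<0$, and $s_m\ge0$ for $m\notin\{i,j\}$. For each nonzero row $l\ne i$, the equation $(Ss)_l=0$ forces
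$$
s_j<0,\qquad S_{lj}>0,\qquad S_{lj}|s_j|\ge|S_{li}||s_i|.
$$
Put $u=|s_j|x_i-|s_i|x_j$. These inequalities give
$$
\partial_lf_i=-cu+P_l,\qquad c>0,
$$
where $P_l$ is $M_{il}$ plus a linear form in $x_C$ with nonnegative coefficients.

Since $s_j<0$, we may exchange $i$ and $j$. This gives $\partial_if_j=c'u+P'$ with $c'>0$ and $P'$ positive. The positive polynomial $c'P_l+cP'$ lies in $\mathcal W_{\bar w/2}$. So the linear form in $P_l$ vanishes, $M_{il}$ has weight at most $\bar w/2$, and $v(u)\le\bar w/2$.

Each nonzero row $l\ne i$ of $S$ is thus proportional to $u$. Since $S_{jl}=S_{lj}>0$, this forces $l=j$. Row $i$ is also proportional to $u$, because $(Ss)_i=0$. The same holds for $S^j$. Comparing coefficients of $x_ix_j$ gives (4.1) with $\lambda=|s_j|$ and $\lambda'=|s_i|$. The pairs are disjoint because $Q_i$ determines $j$.

### E.4. The remaining terms

Consider a pair $\{i,j\}$. Since $M_{ij}-cu\in\mathcal W_{\bar w/2}$ and $v(LM_{ij})\le\bar w/2$, we have $v(Lu)\le\bar w/2$. Hence
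$$
\partial_lLu=\lambda M_{il}-\lambda'M_{jl}
$$
is constant for every $l\in C$. Taking $l=i$ shows that $M_{ii}$ is positive too.

So $f_i-Q_i$ is a linear form in $x_C$ plus a positive polynomial, and $v(f_i-Q_i)\le\bar w$. It follows that all $M_{il}$ are constant and that $g_i$ depends only on $y$. The same holds for $j$. By (4.1), $\partial_if_i+\partial_jf_j$ is then constant.

For an unpaired species at any level, write $f_i=q_ix_i+p_i$, where $p_i=f_i|_{x_i=0}$ is a nonnegative combination of falling factorials. By (E.1), the sum of the $q_i$ over all unpaired species is constant. At $\xi^k$ we therefore have
$$
\sum p_i/x_i=\sum f_i/x_i-\sum q_i\le N^{o(1)}.
$$
Thus every monomial of $p_i$ has weight at most $w_i$. Then $v(q_ix_i)\le w_i$, so $q_i$ is constant. Again all $M_{il}$ are constant and $g_i$ depends only on species of smaller weight.

Together with (E.3), this proves (R1) and (R2) for levels. It also shows that every edge $j\to i$ has $w_j\le w_i$.

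For (R3), let $H$ consist of the linear forms $\ell(x_C)$ such that $\ell+m(y)\in\mathcal W_{\bar w/2}$ for some polynomial $m$. It contains each form $u$ of the level.

A reaction of order at least two with a reactant in $C$ has $a_r\cdot w>\bar w$ and does not change $y$. By (E.2), $\ell(\nu_{r,C})=0$ for all $\ell\in H$. In particular $\ell\circ Q=0$. So $L(\ell+m)$ equals $\ell(Ax_C)$ plus a polynomial in $y$, and $\ell\circ A\in H$. Hence $u(A^k\nu_{r,C})=0$ for all $k$, which is (R3) for the level.

Finally we pass from levels to modules. Each module lies in one level, and each pair lies in one module, so (R1) and (R2) carry over. A nonlinear feedback of a module changes only species reachable from that module. Any path from such a species back into the module stays inside it. Therefore the restriction of $A^k\nu_r$ to the module involves only the module's own block of $A$, and (R3) carries over. ∎

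### E.5. Proof of Corollary 4.2

A feedforward network satisfies (R1)–(R3) with $Q=0$.

Now suppose that a closed network has a nonlinear feedback with reactant vector $a$, changing a species $i$ of its module. There are two cases. If $\sum_{a_r=a}\kappa_r\nu_{ri}=0$, the rate constants satisfy a nontrivial linear equation.

Otherwise (R1) and (R2) force $Q_i\ne0$. Then (4.1) gives $(S^i_{ij})^2=S^i_{ii}S^i_{jj}\ne0$ for some $j$. These three entries are linear in disjoint sets of rate constants, so this equation is also nontrivial. Only finitely many such equations can arise. ∎
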